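# A Short Convergence Proof for an Inertial Algorithm for Split Common Fixed Point Problems in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**
In this paper, we give a short proof of the strong convergence theorem of Taiwo, Jolaoso and Mewomo (J Sci Comput 86:12, 2021). The theorem concerns an inertial shrinking projection algorithm in a $p$-uniformly convex and uniformly smooth Banach space, applied to a solvable split common fixed point problem for a Bregman weak relatively nonexpansive mapping and a mapping of type (P). One chain of inequalities shows that the four sequences of the algorithm have a common limit, and the fixed point equations then follow from the recursion. The printed statement needs three corrections: the weights must not tend to one, the step sizes must not tend to zero, and solutions must be sought in the initial constraint set. We prove the theorem with these corrections and no other added hypothesis, and show by examples that none of them can be omitted.

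**Keywords** Split common fixed point problem · Shrinking projection method · Bregman distance · Mapping of type (P) · Inertial algorithm

**Mathematics Subject Classification** 47H10 · 47J25 · 65J15

## 1 Introduction

Let $E_1$ and $E_2$ be real Banach spaces and $A:E_1\to E_2$ a bounded linear operator with adjoint $A^*$. Write $F(T)$ for the fixed point set of a mapping $T$. Given $T:E_1\to E_1$, $U:E_2\to E_2$ and a closed convex set $C\subset E_1$, the Split Common Fixed Point Problem (SCFPP) asks for a point of

$$\Gamma:=\{z\in C:\ z\in F(T),\ Az\in F(U)\}. \tag{1.1}$$

The problem goes back to Censor and Segal [7]. When $T$ and $U$ are projections, it is the split feasibility problem of Censor and Elfving [6].

In 2021, Taiwo et al. [13] treated the SCFPP by an inertial version of the shrinking projection method of Takahashi et al. [14]. An iteration extrapolates from $x_n$ to a point $w_n$ and takes a step of size $\mu_n$, involving $U$, to a point $v_n$. It then averages $v_n$ and $Tv_n$ in the dual space, with weights $\alpha_n$ and $1-\alpha_n$, to obtain $y_n$. The points $w_n$ and $y_n$ determine a new half-space constraint for $x_{n+1}$. Their main result [13, Theorem 3.7] asserts that $x_n$ converges strongly to the Bregman projection of $x_0$ onto the solution set.

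As printed, that assertion is false. Its hypotheses allow $\alpha_n\to1$ and $\mu_n\to0$, and its solution set is not intersected with $C$. Each of these admits a counterexample on the real line. The proof in [13] works under stronger conditions: it bounds the step sizes below in its (3.14), and it tacitly uses $\limsup\alpha_n<1$ and the inclusion of the solution set in $C$. We add to the printed hypotheses only $\alpha_n\not\to1$ and $\mu_n\not\to0$, and we take the nonempty solution set to be (1.1).

Much of the framework we use is known. Kimura and Takahashi [9] showed how to prove convergence of shrinking projections first and identify the limit afterwards, and the condition $\liminf\alpha_n<1$ appears in their work. The Cauchy argument below, and the idea of testing the half-space inequality at the limit, can be found in Bauschke et al. [4]. Recently, Uba [15] treated an inertial scheme along similar lines. For split inclusion problems, see also [10].

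The particular difficulty here is the intermediate point $v_n$, which does not occur in the half-space inequality. In the closest related work, Zhou et al. [17] avoid it by using a different algorithm, with two half-spaces per iteration and step sizes bounded in terms of $\|A\|$. In [13], it is handled by first proving $v_n-Tv_n\to0$ from a uniform convexity inequality with a gauge function. Both papers then need a separate estimate for the residual of $U$, which relies on keeping the step size away from its upper bound.

We instead keep the remainder that is normally discarded when convexity is applied to the average $y_n$. This gives

$$\Delta_p(z,y_n)+\alpha_n\Delta_p(y_n,v_n)\le\Delta_p(z,w_n),\qquad z\in\Gamma,$$

where $\Delta_p$ is the Bregman distance. Once $w_n$ and $y_n$ have a common limit, $v_n$ is forced to share it, and both residuals can be read from the recursion. Thus the gauge inequality, the separate residual estimate and the upper margin on the step size all disappear. We also need no boundedness lemma, no uniform continuity, no weak or Mosco convergence, and no proof that the fixed point sets are closed and convex.

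Section 2 collects the facts about Bregman distances that we use. Section 3 contains the algorithm and the proof, and Sect. 4 an application to monotone inclusions. The counterexamples are in Sect. 5, and Sect. 6 concludes.

## 2 Preliminaries

Throughout, $1<q\le2\le p<\infty$ and $\frac1p+\frac1q=1$, and arrows denote norm convergence. If $E$ is a smooth real Banach space and $x\in E$, then $J_p^Ex$ denotes the unique element of $E^*$ with

$$\langle J_p^Ex,x\rangle=\|x\|^p,\qquad \|J_p^Ex\|=\|x\|^{p-1}.$$

Now let $E$ be $p$-uniformly convex and uniformly smooth, and put $J=J_p^E$. The *Bregman distance* is

$$\Delta_p(z,x):=\frac1p\|z\|^p-\langle Jx,z\rangle+\frac1q\|Jx\|^q. \tag{2.1}$$

It is nonnegative by Young's inequality, and $\Delta_p(x,x)=0$. For $D\subset E$, the *metric projection* $P_Dx$ and the *Bregman projection* $\Pi_Dx$ are the minimizers over $D$ of $\|\cdot-x\|$ and $\Delta_p(\cdot,x)$, whenever these exist and are unique.

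The main proof quotes only the following standard facts (see [8, 12, 16]).

**(F1)** $J$ is a bijection of $E$ onto $E^*$ with inverse $J_q^{E^*}$, and both mappings are norm-to-norm continuous. In particular, $\Delta_p$ is continuous.

**(F2)** There is a constant $C_q>0$ such that
$$\|a-b\|^q\le\|a\|^q-q\langle b,J^{-1}a\rangle+C_q\|b\|^q,\qquad a,b\in E^*.$$
This is the constant that appears in the step size rule.

**(F3)** If $D$ is nonempty, closed and convex, then $P_Dx$ and $\Pi_Dx$ exist, and
$$\Delta_p(z,\Pi_Dx)+\Delta_p(\Pi_Dx,x)\le\Delta_p(z,x),\qquad z\in D.$$

**Definition 2.1** A mapping $T:E\to E$ with $F(T)\neq\emptyset$ is *Bregman weak relatively nonexpansive* if

1. $\Delta_p(z,Tx)\le\Delta_p(z,x)$ for all $z\in F(T)$ and $x\in E$;
2. $Tu=u$ whenever $s_n\to u$ and $Ts_n\to u$.

**Definition 2.2** (See [2, 13]) A mapping $U$ of a smooth Banach space $X$ into itself is *of type (P)* if

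$$\langle J_p^X(x-Ux)-J_p^X(y-Uy),\,Ux-Uy\rangle\ge0,\qquad x,y\in X. \tag{2.2}$$

All three parts of the next lemma are known. Part (iii) is the two-point case of the bias–variance identity for Bregman distances [3, 11].

**Lemma 2.3** *Let $s,v,w,y,z\in E$, $b\in E^*$ and $\alpha\in[0,1]$.*

(i) *If $Jv=Jw-b$, then $\Delta_p(z,v)\le\Delta_p(z,w)-\langle b,w-z\rangle+\frac{C_q}{q}\|b\|^q$.*

(ii) *$\tau\|z-w\|^p\le\Delta_p(z,w)$, where $\tau:=C_q^{1-p}/p$.*

(iii) *If $Jy=\alpha Jv+(1-\alpha)Js$, then*
$$\alpha\Delta_p(z,v)+(1-\alpha)\Delta_p(z,s)-\Delta_p(z,y)=\alpha\Delta_p(y,v)+(1-\alpha)\Delta_p(y,s).$$

*Proof* (i) Expand $\Delta_p(z,v)$ by (2.1) and apply (F2) with $a=Jw$.

(ii) Taking $b=C_q^{1-p}J(w-z)$ in (i) gives $0\le\Delta_p(z,w)-(1-\frac1q)C_q^{1-p}\|w-z\|^p$.

(iii) By (2.1), the terms containing $z$ on the left cancel. We may therefore put $z=y$. ∎

## 3 Main Results

Let $E_1$ be $p$-uniformly convex and uniformly smooth, and let $E_2$ be smooth. Write $J=J_p^{E_1}$ and $J_2=J_p^{E_2}$. Let $C\subset E_1$ be closed and convex, $A:E_1\to E_2$ bounded and linear, $T:E_1\to E_1$ Bregman weak relatively nonexpansive, and $U:E_2\to E_2$ of type (P). Assume that the set $\Gamma$ in (1.1) is nonempty.

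The following is [13, Algorithm 3.2], with the endpoints of the parameter ranges allowed.

**Algorithm 3.1** Let $\{\theta_n\}\subset\mathbb R$ be bounded, and let $\{\alpha_n\}\subset[0,1]$ satisfy $\liminf\alpha_n>0$. Choose $x_0,x_1\in E_1$ and put $C_1=C$. For $n\ge1$, compute

$$\begin{cases}
w_n=P_Ct_n,\quad\text{where } t_n=J^{-1}[Jx_n+\theta_n(Jx_n-Jx_{n-1})],\\
v_n=J^{-1}[Jw_n-\mu_ng_n],\quad\text{where } r_n=Aw_n-UAw_n,\ \ g_n=A^*J_2r_n,\\
y_n=J^{-1}[\alpha_nJv_n+(1-\alpha_n)JTv_n],\\
C_{n+1}=\{z\in C_n:\Delta_p(z,y_n)\le\Delta_p(z,w_n)\},\\
x_{n+1}=\Pi_{C_{n+1}}x_0.
\end{cases} \tag{3.1}$$

Here $\mu_n\ge0$ is any number with

$$C_q\,\mu_n^{q-1}\|g_n\|^q\le q\|r_n\|^p. \tag{3.2}$$

If $r_n=0$, then $g_n=0$ and $\mu_n$ has no effect on the iterates. In that case we put $\mu_n=1$.

We begin with the basic estimates. The first two are as in [13, 17], while the third retains the extra term on which our proof rests.

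**Lemma 3.2** *Algorithm 3.1 is well defined, and each $C_n$ is a closed convex set containing $\Gamma$. For $z\in\Gamma$ and $n\ge1$,*

$$\|r_n\|^p\le\langle g_n,w_n-z\rangle, \tag{3.3}$$

$$\Delta_p(z,v_n)\le\Delta_p(z,w_n)-\mu_n\Big(\|r_n\|^p-\frac{C_q}{q}\mu_n^{q-1}\|g_n\|^q\Big), \tag{3.4}$$

$$\Delta_p(z,y_n)+\alpha_n\Delta_p(y_n,v_n)\le\Delta_p(z,v_n)\le\Delta_p(z,w_n). \tag{3.5}$$

*Proof* Suppose that $x_{n-1}$, $x_n$ and a closed convex set $C_n\supset\Gamma$ are given, as they are for $n=1$. Let $z\in\Gamma$. Since $UAz=Az$, inequality (2.2) at the points $Aw_n$ and $Az$ gives

$$0\le\langle J_2r_n,UAw_n-Az\rangle=\langle g_n,w_n-z\rangle-\|r_n\|^p.$$

This is (3.3), and (3.4) follows from Lemma 2.3(i) with $b=\mu_ng_n$. By Lemma 2.3(iii) and $Tz=z$,

$$\Delta_p(z,y_n)+\alpha_n\Delta_p(y_n,v_n)\le\alpha_n\Delta_p(z,v_n)+(1-\alpha_n)\Delta_p(z,Tv_n)\le\Delta_p(z,v_n).$$

Together with (3.4) and (3.2), this proves (3.5). Hence $\Gamma\subset C_{n+1}$. The function $\Delta_p(\cdot,y_n)-\Delta_p(\cdot,w_n)$ is continuous and affine, so $C_{n+1}$ is closed and convex, and $x_{n+1}$ exists. ∎

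**Lemma 3.3** *The sequences $\{x_n\}$, $\{w_n\}$, $\{y_n\}$ and $\{v_n\}$ converge to the same point $u\in C$.*

*Proof* For $n\ge2$ we have $x_n=\Pi_{C_n}x_0$. So (F3) and Lemma 2.3(ii) give

$$\tau\|z-x_n\|^p\le\Delta_p(z,x_0)-\Delta_p(x_n,x_0),\qquad z\in C_n. \tag{3.6}$$

Taking $z\in\Gamma$ shows that $\{\Delta_p(x_n,x_0)\}_{n\ge2}$ is bounded. Taking $z=x_m$ with $m\ge n$ shows that it is nondecreasing, hence convergent, and then that $\{x_n\}$ is Cauchy. The limit $u$ of $\{x_n\}$ lies in every $C_n$, because these sets are closed and nested.

By (F1) and the boundedness of $\{\theta_n\}$, we have $t_n\to u$. Fix $z\in\Gamma$. Using in turn $u\in C$, $u\in C_{n+1}$ and (3.5), we obtain

$$\begin{aligned}
\|w_n-t_n\|&\le\|u-t_n\|\to0, &&\text{so } w_n\to u;\\
\tau\|u-y_n\|^p&\le\Delta_p(u,y_n)\le\Delta_p(u,w_n)\to0, &&\text{so } y_n\to u;\\
\alpha_n\tau\|y_n-v_n\|^p&\le\Delta_p(z,w_n)-\Delta_p(z,y_n)\to0, &&\text{so } v_n\to u.
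\end{aligned}$$

The last conclusion uses $\liminf\alpha_n>0$. ∎

**Theorem 3.4** *Under the assumptions of this section, suppose that $\alpha_n\not\to1$ and $\mu_n\not\to0$. Then $\Pi_\Gamma x_0$ exists, and the iterates $x_n$ of Algorithm 3.1 converge to it in norm.*

*Proof* Let $u$ be the limit in Lemma 3.3. By (3.1) and the continuity of $J$,

$$(1-\alpha_n)(JTv_n-Jv_n)=Jy_n-Jv_n\to0,\qquad \mu_ng_n=Jw_n-Jv_n\to0.$$

Along a subsequence on which $1-\alpha_n$ is bounded away from zero, $JTv_n\to Ju$, and so $Tv_n\to u$. Hence $Tu=u$ by Definition 2.1.

Along a subsequence on which $\mu_n$ is bounded away from zero, $g_n\to0$. On this subsequence $r_n\to0$ by (3.3), so $J_2r_n\to0$ and $UAw_n=Aw_n-r_n\to Au$. Then (2.2) gives

$$0\le\langle J_2(Au-UAu)-J_2r_n,\ UAu-UAw_n\rangle\to-\|Au-UAu\|^p.$$

Thus $UAu=Au$, and $u\in\Gamma$.

Finally, letting $n\to\infty$ in (3.6) yields $\Delta_p(u,x_0)+\tau\|z-u\|^p\le\Delta_p(z,x_0)$ for every $z\in\Gamma$. So $u$ is the unique minimizer of $\Delta_p(\cdot,x_0)$ over $\Gamma$. ∎

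**Remark 3.5** If $r_n\ne0$, then $g_n\ne0$ by (3.3). Since $\|g_n\|^q\le\|A\|^q\|r_n\|^p$,

$$M_n:=\frac{q\|r_n\|^p}{C_q\|g_n\|^q}\ge\frac{q}{C_q\|A\|^q}.$$

Thus the rule $\mu_n^{q-1}=\rho M_n$, for any fixed $\rho\in(0,1]$, satisfies the step size hypotheses of Theorem 3.4 without knowledge of $\|A\|$.

The algorithm in [13] is stated with $0<\mu_n^{q-1}<M_n$. Its analysis assumes that, for a fixed $\epsilon>0$,

$$\mu_n>\epsilon\quad\text{and}\quad\mu_n^{q-1}<M_n-\epsilon\qquad\text{whenever } r_n\neq0. \tag{3.7}$$

This implies both (3.2) and $\mu_n\not\to0$. Moreover, if $F(T)\cap A^{-1}F(U)\subset C$, as the proof in [13] requires, then our $\Gamma$ is the solution set used there.

**Remark 3.6** Some displays in [13], such as its (3.9) and (3.22), interchange $\alpha_n$ and $1-\alpha_n$. To cover that reading too, we show that *under (3.7), Theorem 3.4 holds without the assumption $\liminf\alpha_n>0$.*

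That assumption served only to prove $v_n\to u$. For $z\in\Gamma$, (3.4), (3.5) and (3.7) give

$$\frac{\epsilon^2C_q}{q}\|g_n\|^q\le\Delta_p(z,w_n)-\Delta_p(z,y_n)\to0.$$

Hence $g_n\to0$, and $UAu=Au$ follows as above. The proof of (3.4) used only $UAz=Az$, so we may now take $z=u$ in it. This gives $\Delta_p(u,v_n)\le\Delta_p(u,w_n)\to0$, so $v_n\to u$, and the rest of the proof is unchanged.

Taking $\theta_n=0$ in Theorem 3.4 gives the non-inertial method. The split feasibility case is also immediate.

**Corollary 3.7** *Let $E_2$ also be $p$-uniformly convex and uniformly smooth, and let $Q\subset E_2$ be closed and convex. Suppose that $\Theta:=\{z\in C\cap F(T):Az\in Q\}\ne\emptyset$. If $U=P_Q$, $\alpha_n\not\to1$ and $\mu_n\not\to0$, then $x_n\to\Pi_\Theta x_0$.*

*Proof* The optimality condition for $P_Qx$ gives $\langle J_2(x-P_Qx),P_Qx-P_Qy\rangle\ge0$. Adding the same inequality with $x$ and $y$ interchanged shows that $P_Q$ is of type (P). Since $F(P_Q)=Q$, Theorem 3.4 applies. ∎

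## 4 Application

### 4.1 Split Monotone Inclusion Problem

We now recover [13, Theorem 4.1], with the same corrections. Let both spaces be $p$-uniformly convex and uniformly smooth. Let $B_i:E_i\to2^{E_i^*}$, $i=1,2$, be maximal monotone, and fix $\lambda>0$. It is classical (see [5, 8]) that the inclusions

$$Jx-JRx\in\lambda B_1Rx,\qquad J_2(y-Ky)\in\lambda^{p-1}B_2Ky$$

define single-valued resolvents $R:E_1\to E_1$ and $K:E_2\to E_2$. Their fixed point sets are $B_1^{-1}(0)$ and $B_2^{-1}(0)$.

**Theorem 4.1** *Suppose that $S:=\{z\in C:0\in B_1z,\ 0\in B_2Az\}\neq\emptyset$. Run Algorithm 3.1 with $T=R$ and $U=K$. If $\alpha_n\not\to1$ and $\mu_n\not\to0$, then $x_n\to\Pi_Sx_0$.*

*Proof* Monotonicity of $B_2$ gives (2.2) for $K$. Monotonicity of $B_1$ gives

$$\langle(Jx-JRx)-(Js-JRs),\,Rx-Rs\rangle\ge0,\qquad x,s\in E_1. \tag{4.1}$$

For $s=z\in F(R)$, the left side equals $\Delta_p(z,x)-\Delta_p(z,Rx)-\Delta_p(Rx,x)$. Hence $\Delta_p(z,Rx)\le\Delta_p(z,x)$.

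If $s_n\to u$ and $Rs_n\to u$, put $x=u$ and $s=s_n$ in (4.1). In the limit we get $\Delta_p(u,Ru)+\Delta_p(Ru,u)\le0$, so $Ru=u$. Thus $R$ satisfies Definition 2.1, and Theorem 3.4 applies. ∎

## 5 Numerical Examples

The following examples are computed exactly. Each satisfies the printed hypotheses of [13, Theorem 3.7] and shows that one of our three corrections cannot be omitted. In all of them $E_1=E_2=\mathbb R$, $p=q=2$, $A=I$ and $\theta_n=0$, and the constant in (F2) is $1$.

**Example 5.1** (Step sizes tending to zero) Let $C=\mathbb R$, $x_0=x_1=1$, $T=I$ and $U=0$, so that $\Gamma=\{0\}$. Take $\alpha_n=\frac12$ and $\mu_n=\delta_n:=2/(n+1)^2$, which lies in $(0,M_n)=(0,2)$. Then $w_n=x_n$ and $y_n=(1-\delta_n)x_n$. By induction,

$$C_{n+1}=\big(-\infty,(1-\tfrac{\delta_n}{2})x_n\big],\qquad x_{n+1}=\Big(1-\frac1{(n+1)^2}\Big)x_n.$$

Therefore $x_n=\frac{n+1}{2n}\to\frac12\notin\Gamma$.

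**Example 5.2** (Weights tending to one) Let $C=\mathbb R$, $x_0=x_1=1$, $T=0$, $U=I$ and $\alpha_n=1-\delta_n$. Again $\Gamma=\{0\}$. Here $r_n=0$ for all $n$, so even (3.7) holds. We have $w_n=x_n$ and $y_n=(1-\delta_n)x_n$ as before, and hence $x_n\to\frac12\notin\Gamma$.

**Example 5.3** (Solutions outside $C$) Let $T=U=I$, $C=[0,1]$, $x_0=x_1=2$ and $\alpha_n=\frac12$. Then $y_n=w_n$ and $C_n=C$, so $x_n=1$ for $n\ge2$. However, the projection of $x_0$ onto $F(T)\cap A^{-1}F(U)=\mathbb R$ is $2$.

## 6 Conclusion

We have proved the convergence theorem of [13] for the solution set (1.1), adding only the conditions $\alpha_n\not\to1$ and $\mu_n\not\to0$. The simplification comes from the term $\alpha_n\Delta_p(y_n,v_n)$ in (3.5), which makes the intermediate point converge before either residual is examined. The argument also shows that $E_2$ need only be smooth and that the step size may attain its upper bound.
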